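# The Convergence Rate of Neural Networks for Functions They Cannot Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network without bias cannot represent spherical harmonics of odd frequency $k\ge3$, yet a wide enough one fits any generic finite sample. We determine how long it takes to fit a sample of such a harmonic. For $n$ random points on $\mathbb S^d$, the training error of a wide network converges, on the time scale $n^{1/d}$, to a curve that does not depend on the frequency and is the same as for random labels. We find its sharp asymptotics in every dimension and determine it exactly on the circle. It decays as a power law, so relative error $\varepsilon$ takes time of order $(n/\varepsilon^2)^{1/d}$. On a regular grid the usual frequency bias is reversed, and $\cos3\theta$ is the slowest of all labelings. We also go beyond the kernel regime. With the second layer fixed, no width and no initialization with bounded initial error improves the order $n^{1/d}$, and networks whose initial weights have moderate norm need time at least of order $n^{3/d}$.

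## 1 Introduction

Overparameterized networks can fit arbitrary labels, but they fit some labels much sooner than others. This difference is a common explanation for the success of early stopping. Basri, Jacobs, Kasten and Kritchman [4] made it quantitative for two-layer ReLU networks with uniform data on $\mathbb S^d$. They computed the eigenvalues of the kernel that governs training, and so predicted a convergence time for each frequency.

For networks without bias, this prediction covers only half of the frequencies. [4] shows that odd frequencies $k\ge3$ cannot be represented and have eigenvalue zero. On a generic finite sample, however, the kernel matrix is positive definite, so a wide network must eventually fit these labels too [10]. The odd-frequency runs in [4] were halted without significant progress. We ask how long such runs take.

We measure time as the learning rate times the number of iterations, with the loss summed over the $n$ examples. An even frequency $k$ then takes time of order $k^{d+1}/n$. We show that on random data an odd frequency takes time of order $n^{1/d}$, whatever the value of $k$. The whole training curve has a limit, and it is the curve for random labels. The limit is not exponential. On the circle, reducing the residual to a small fraction $\varepsilon$ of its initial norm takes time about $n/\varepsilon^2$.

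The placement of the points matters. For an odd number of equally spaced points, the time for a fixed odd frequency is about $4n\log(1/\varepsilon)$. The frequencies are then fitted in the order
$$1,\ 0,\ 2,\ 4,\ 6,\ \dots,\ 7,\ 5,\ 3 .$$
This explains the numerical observation in [4, Fig. 4] that the last eigenvectors look like low odd frequencies.

One might expect a network to memorize faster by moving its units to where they are needed. We prove that this gains at most a constant factor, uniformly over widths and initializations. Finally, we find the strength of bias at which learning an odd frequency begins to compete with memorizing it.

## 2 Prior Work

The linear model of training that we use is due to [10, 1]. Its eigenvalues on the sphere are studied in [4, 6, 8], and [23] derives power laws for training from such spectra. The parity obstruction also appears in [2], and [5] shows that depth removes it. [14] discusses odd targets that bias-free tangent models cannot learn. [12] shows that wide networks trained on the population loss of an odd target behave like linear networks. These papers do not give the time needed to fit a sample of such a target.

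The general guarantee of [10] bounds this time using the inverse of the smallest eigenvalue. For uniform data on $\mathbb S^d$, [15] places the smallest eigenvalue of the ReLU tangent kernel between $n^{-4/d}$ and $n^{-2/d}$, up to logarithms. This route therefore cannot give a time below $n^{2/d}$, the square of the true order. [1] relates the slow fitting of random labels to small eigenvalues. [19] studies the time to fit noise in high dimension using dynamical mean field theory. We are not aware of an earlier limiting training curve at the memorization scale in fixed dimension, or of a matching lower bound valid at all widths.

Several of our tools are borrowed. The moment argument for short-range matrices follows [7], and bounding a distance kernel below by a short-range kernel is classical in scattered data interpolation [20]. The differential equation in Theorem 3 is that of Frisch and Lloyd [11] and Kotani [16] for a line with random impurities. Our step there is to connect it to training. The approximation scheme in Appendix C follows [3, 17, 22]. The use of energy dissipation to turn an approximation bound into a bound on training time appears in [24].

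## 3 Background

### 3.1 The Network and Its Linear Dynamics

As in [4], the network and loss are
$$f(\mathbf x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\mathbf w_r^T\mathbf x),\qquad \Phi(W)=\frac12\|\mathbf y-\mathbf u\|^2 .$$
Here $\sigma$ is the ReLU, the signs $a_r=\pm1$ are fixed, and $u_i=f(\mathbf x_i;W)$. The labels are $y_i=Y(\mathbf x_i)$. Except in Theorem 2, the points $\mathbf x_1,\dots,\mathbf x_n$ are independent and uniform on $\mathbb S^d$, with $d\ge1$ fixed. Norms and inner products of functions refer to the uniform probability measure. We study the relative training error
$$\mathcal L(t)=\|\mathbf y-\mathbf u(t)\|^2/\|\mathbf y\|^2 .$$

Suppose the $a_r$ are random and $\mathbf w_r(0)\sim\mathcal N(0,\kappa^2I)$. If $m\to\infty$ and then $\kappa\to0$, gradient flow follows the *linear model* [10, 1]
$$\mathbf y-\mathbf u(t)=e^{-tH^\infty}\mathbf y,\qquad H^\infty_{ij}=\mathbf x_i^T\mathbf x_j\,K_0(\mathbf x_i^T\mathbf x_j),\qquad K_0(\tau)=\frac{\pi-\arccos\tau}{2\pi}.$$
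Gradient descent replaces the exponential by $(I-\eta H^\infty)^{t/\eta}$. For $\eta\le2/n$ this changes $\mathcal L(t)$ by at most $\eta/t$, so our limits hold for both.

Let $\omega_d$ be the area of $\mathbb S^d$, let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and put $c_d=d!\,v_d$. Then $c_d\omega_d=2(2\pi)^d$.

The value $K_0(\mathbf x^T\mathbf x')$ is the probability that a random hemisphere contains both points. The eigenvalues of $K_0$ are therefore the squared multipliers of the hemispherical transform [21]. They vanish at even frequencies $j\ge2$, and at odd frequencies they equal
$$\chi_j=\frac{\pi^{d-1}\,\Gamma(j/2)^2}{\omega_d^2\,\Gamma((j+d+1)/2)^2}.$$
By the three-term recurrence for Gegenbauer polynomials, the eigenvalue $\mu_k$ of $\tau K_0(\tau)$ at an even frequency $k\ge2$ is a convex combination of $\chi_{k-1}$ and $\chi_{k+1}$. Hence
$$\mu_k\sim\frac{c_d}{\pi\omega_d}\,k^{-d-1}\qquad(k\text{ even}).\tag{1}$$

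### 3.2 Odd Frequencies as Random Signs

Define
$$\ell=\Big(\frac{\omega_d}{2n}\Big)^{1/d},$$
the typical angle between neighboring lines $\pm\mathbf x_i$. Let $X$ have rows $\mathbf x_i^T$. Separating the even and odd parts of the kernel gives
$$\frac{2\pi}{\ell}H^\infty=A+\frac{\pi}{2\ell}XX^T,\qquad A_{ij}=\frac{h(\mathbf x_i^T\mathbf x_j)}{\ell},\qquad h(\tau)=\tau\arcsin\tau .\tag{2}$$
The matrix $A$ is positive semidefinite, because $h$ has nonnegative Taylor coefficients.

We may generate the data as $\mathbf x_i=\epsilon_i\mathbf z_i$, with independent uniform points $\mathbf z_i$ and independent random signs $\epsilon_i$. Then $A$ depends only on the $\mathbf z_i$, while an odd target has labels $y_i=\epsilon_iY(\mathbf z_i)$. To the even part of the network, these labels are noise.

## 4 Convergence Analysis of Odd Frequencies

The training curve is determined by the bulk of the spectrum of $A$. The next lemma describes this bulk and is proved in Appendix A.

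**Lemma 1.** *The expected empirical eigenvalue distribution of $A$ converges weakly to a probability measure $\nu_d$ on $(0,\infty)$. It satisfies*
$$\nu_d([0,\lambda])\sim\frac{v_d}{2}\lambda^d\quad(\lambda\to0),\qquad \nu_d((\lambda,\infty))\sim\frac{v_d}{(2\pi)^d}\Big(\frac{c_d}{\lambda}\Big)^{\frac d{d+1}}\quad(\lambda\to\infty).$$

We write
$$\Lambda_d(s)=\int e^{-s\lambda}\,\nu_d(d\lambda),\qquad S(\zeta)=\int\frac{\nu_d(d\lambda)}{\lambda+\zeta}.$$
The function $\Lambda_d$ is continuous and decreases strictly from $1$ to $0$.

**Theorem 1.** *Let $Y$, which may depend on $n$, be odd and orthogonal to the linear functions, with $\|Y\|_2=1$ and $\|Y\|_4^4=o(n)$. In the linear model,*
$$\sup_{s\ge0}\big|\mathcal L(\pi s/\ell)-\Lambda_d(s)\big|\to0\quad\text{in probability}.$$
*The same holds if the labels are independent random signs, independent of the data.*

On the circle this covers every sequence of odd frequencies $k\ge3$. For $d\ge2$, a normalized harmonic has $\|Y\|_\infty^2=O(k^{d-1})$, so it covers all odd $k\geq 3$ with $k^{d-1}=o(n)$.

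*Proof.* Fix $\zeta>0$ and let $G=(A+\zeta I)^{-1}$. A common rotation of the points leaves $G$ unchanged. Therefore $G$ is independent of any single point $\mathbf z_j$. Averaging first over the signs gives, for every odd $Y$,
$$\mathbb E\,\mathbf y^TG\mathbf y=\|Y\|_2^2\;\mathbb E\operatorname{tr}G .$$

By the Schur complement formula, deleting example $i$ lowers $\mathbf y^TG\mathbf y$ by $(G\mathbf y)_i^2/G_{ii}$. Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E_\epsilon(G\mathbf y)_i^4\le3\Big(\sum_jG_{ij}^2Y(\mathbf z_j)^2\Big)^2\le3(G^2)_{ii}\sum_jG_{ij}^2Y(\mathbf z_j)^4 .$$
We use the independence of $G$ and $\mathbf z_j$ again, together with $(G^2)_{ii}\le G_{ii}/\zeta$. The mean square of the change is then at most $3\|Y\|_4^4/\zeta^2$. The Efron–Stein inequality yields
$$\operatorname{Var}\big(n^{-1}\mathbf y^TG\mathbf y\big)\le\frac{3\|Y\|_4^4}{n\zeta^2}.$$
By Lemma 1 and polarization, any two odd functions with bounded second moments and fourth moments $o(n)$ satisfy
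$$n^{-1}\mathbf y^TG\mathbf y'-\langle Y,Y'\rangle S(\zeta)\to0\quad\text{in probability}.\tag{3}$$

In particular, $n^{-1}X^TG\mathbf y\to0$ and $n^{-1}X^TGX\to S(\zeta)I/(d+1)$. By (2) and the Woodbury identity,
$$\frac1n\mathbf y^T\Big(\frac{2\pi}{\ell}H^\infty+\zeta I\Big)^{-1}\mathbf y=\frac1n\mathbf y^TG\mathbf y-\frac1n\mathbf y^TGX\Big(\frac{2\ell}{\pi}I+X^TGX\Big)^{-1}X^TG\mathbf y\to S(\zeta).$$
Also $\|\mathbf y\|^2/n\to1$. So the spectral measure of $\frac{2\pi}{\ell}H^\infty$ at the vector $\mathbf y/\|\mathbf y\|$ converges weakly in probability to $\nu_d$. Its Laplace transform is $\mathcal L(\pi s/\ell)$, and monotonicity makes the convergence uniform in $s$.

For random labels, the mean and variance calculations are the same, and $n^{-1}X^TG\mathbf y\to0$ follows by averaging its squared norm over the labels. ∎

### 4.1 Convergence Times in $\mathbb S^1$

We first treat equally spaced points. Here $H^\infty$ is circulant, and each frequency $0\le k<n/2$ has an eigenvalue $\lambda_k$. We take $n$ odd, since otherwise the grid contains antipodal pairs.

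**Theorem 2.** *Let $n\ge7$ be odd and $\theta_i=2\pi i/n$. Put*
$$F(x)=\frac1{8n}\Big(\csc^2\frac{\pi(x-1)}{2n}+\csc^2\frac{\pi(x+1)}{2n}\Big).$$
*For $2\le k<n/2$, we have $\lambda_k=F(k)$ if $k$ is even and $\lambda_k=F(n-k)$ if $k$ is odd. Consequently*
$$\lambda_1>\lambda_0>\lambda_2>\lambda_4>\dots>\lambda_7>\lambda_5>\lambda_3 .$$

*Proof.* The Fourier series of $K_0(\cos\theta)$ is $\frac14+\sum_{j\text{ odd}}e^{ij\theta}/(\pi j)^2$. Its circulant matrix has an eigenvalue $\gamma_j$ equal to $n$ times the sum of the coefficients with index congruent to $j$ modulo $n$. For odd $j$ with $0<j<n$,
$$\gamma_j=\frac n{\pi^2}\sum_{l\in\mathbb Z}\frac1{(j+2nl)^2}=\frac1{4n}\csc^2\frac{\pi j}{2n}.$$
For even $j>0$ we use $\gamma_j=\gamma_{n-j}$. Multiplying the kernel by $\cos\theta$ gives $\lambda_k=(\gamma_{k-1}+\gamma_{k+1})/2$, which proves the formulas.

The function $F$ decreases strictly on $[2,n-1]$, and this orders all $k\ge2$. Finally, $\gamma_0>n/4$, so $\lambda_1>n/8\ge\gamma_1=\lambda_0>\lambda_2$. ∎

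Thus no labeling of the grid is fitted more slowly than $\cos3\theta$. For fixed odd $k\geq 3$ we have $\lambda_k\sim1/(4n)$. Take the values $n=1001$ and $\eta=0.01$ from [4]. The linear model then needs about $1.2\times10^6$ iterations to reduce the residual norm to 5%. After 1800 iterations it has removed less than half a percent.

For random points on the circle, $\ell=\pi/n$, and Theorem 1 says that $\mathcal L(ns)\to\Lambda_1(s)$. This curve is determined by one linear differential equation.

**Theorem 3.** *For $\zeta>0$, let $\phi_\zeta$ be the unique bounded solution on $[0,\infty)$ of*
$$\phi''(p)=\frac\zeta2\,\frac{1-e^{-p}}{p}\,\phi(p),\qquad\phi(0)=1 .$$
*Then*
$$\int_0^\infty e^{-\zeta s}\,\frac{1-\Lambda_1(s)}{s}\,ds=-\frac2\zeta\,\phi_\zeta'(0).$$

The calculation is in Appendix B.

### 4.2 Convergence Times in $\mathbb S^d$

In every dimension we can compute both ends of the curve.

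**Theorem 4.** *For $d\ge1$,*
$$1-\Lambda_d(s)\sim\Gamma\Big(\frac1{d+1}\Big)\frac{v_d}{(2\pi)^d}(c_ds)^{\frac d{d+1}}\quad(s\to0),\qquad\Lambda_d(s)\sim\frac{c_d}{2s^d}\quad(s\to\infty).$$
*In the setting of Theorem 1, let $T_\varepsilon$ be the first time at which $\|\mathbf y-\mathbf u\|\le\varepsilon\|\mathbf y\|$, where $0<\varepsilon<1$. Then $T_\varepsilon/n^{1/d}$ converges in probability to a constant. As $\varepsilon\to0$, this constant is asymptotic to*
$$\pi\Big(\frac{c_d}{\omega_d\,\varepsilon^2}\Big)^{1/d}.$$

*Proof.* We have
$$\Lambda_d(s)=\int_0^\infty e^{-x}\nu_d([0,x/s])\,dx,\qquad1-\Lambda_d(s)=\int_0^\infty e^{-x}\nu_d((x/s,\infty))\,dx .$$
Lemma 1 and dominated convergence give the two asymptotics. Theorem 1 gives $\ell T_\varepsilon/\pi\to\Lambda_d^{-1}(\varepsilon^2)$, and the last claim follows. ∎

For small $\varepsilon$, the time is about $n/\varepsilon^2$ on $\mathbb S^1$ and $\pi\sqrt{n/2}/\varepsilon$ on $\mathbb S^2$. The slow tail comes from nearly antipodal points. They carry nearly opposite labels, but the even part of the network can barely distinguish them.

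### 4.3 Adding a Small Bias

Append a constant $\beta$ to each input and initialize its weights at zero. The kernel becomes $(\tau+\beta^2)K_0(\tau)$, with matrix $H_\beta$. Up to a factor of two, $\beta=1$ is the kernel with bias in [4]. Let $f_t$ be the function learned by the corresponding linear model. For $\beta=0$ it is always orthogonal to the target. The next theorem places the transition at $\beta^2\asymp k^{d+1}n^{-1-1/d}$.

**Theorem 5.** *Let $Y$ be a fixed normalized harmonic of odd frequency $k\ge3$, and suppose $2\pi n\beta^2\chi_k/\ell\to b\in(0,\infty)$. Then, with the inner limit in probability,*
$$\lim_{s\to\infty}\lim_{n\to\infty}\langle Y,f_{\pi s/\ell}\rangle=\begin{cases}1,&d=1,\\[1mm] \dfrac{bS(0)}{1+bS(0)}\in(0,1),&d\ge2.\end{cases}$$

*Proof.* The bias adds to (2) a positive semidefinite matrix of bounded trace. Expand it in an orthonormal basis of harmonics that contains $Y$. The trace of the terms of degree above $L$ tends to zero as $L\to\infty$, uniformly in $n$. We may therefore discard these terms when computing the limiting resolvent.

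What remains is $A+UDU^T+(b+o(1))\mathbf y\mathbf y^T/n$, with $D$ positive and diagonal. The columns of $U$ sample the constant function and finitely many odd harmonics orthogonal to $Y$, including the linear ones.

Averaging over signs shows that $n^{-1}\mathbf 1^TG\mathbf y'\to0$ in mean square for each bounded odd $Y'$. With (3), this gives $n^{-1}U^TG\mathbf y\to0$. The matrix $n^{-1}(D^{-1}+U^TGU)$ is bounded below: its odd block by (3), and its constant entry because the corresponding entry of $D$ is $O(1/n)$. The Woodbury and Sherman–Morrison identities now give
$$\frac1n\mathbf y^T\Big(\frac{2\pi}{\ell}H_\beta+\zeta I\Big)^{-1}\mathbf y\to\frac{S(\zeta)}{1+bS(\zeta)}.$$
The right side is asymptotic to $1/\zeta$ at infinity, so the spectral measure converges to a probability measure $\nu^b$.

Since $Y$ is an eigenfunction of the kernel with eigenvalue $\beta^2\chi_k$, at $t=\pi s/\ell$ we have
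$$\langle Y,f_t\rangle=\beta^2\chi_k\int_0^t\mathbf y^Te^{-t'H_\beta}\mathbf y\,dt'\to b\int\frac{1-e^{-s\lambda/2}}{\lambda}\,\nu^b(d\lambda).$$
As $s\to\infty$ this increases to $\lim_{\zeta\downarrow0}bS(\zeta)/(1+bS(\zeta))$. By Lemma 1, $S(0)$ is finite exactly when $d\ge2$. ∎

## 5 Networks of Any Width

We now drop the linear model. Gradient flow means any absolutely continuous solution of $\dot W\in-\partial\Phi(W)$, where $\partial$ is the Clarke subdifferential. Since $\Phi$ is locally Lipschitz and semialgebraic, such solutions satisfy $\frac d{dt}\Phi=-\|\dot W\|_F^2$ almost everywhere [9, Section 5]. By Cauchy–Schwarz,
$$\|W(t)-W_0\|_F^2\le t\,\big(\Phi(W_0)-\Phi(W(t))\big).\tag{4}$$

**Theorem 6.** *Let $Y$ be bounded, odd and orthogonal to the linear functions, with $\|Y\|_2=1$, and let $\delta>0$. There is a constant $C=C(d,\|Y\|_\infty,\delta)$ with the following property. Let $n\ge C$, and choose any width $m$, signs $a_r$ and initial weights $W_0$ independently of the data. With probability at least $1-\delta$, gradient flow satisfies the following for all $t$.*

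*(i) If $\mathcal L(t)\le\frac12$, then $t\ge n^{1/d}/(C\mathcal L(0))$.*

*(ii) If the initial output is zero, then $1-\mathcal L(t)\le C\big(n^{-1}+(t/n^{1/d})^{d/(d+1)}\big)$.*

*(iii) If $\mathcal L(t)\le\frac12$, then $t+\|W_0\|_F^2/n\ge n^{3/d}/C$. This also holds for gradient descent with $\eta\le1/n$.*

By Theorems 1 and 4, wide networks attain the order in (i) and the exponent in (ii).

The proof uses an approximation lemma, proved in Appendix C. Since $\sigma(x)=(|x|+x)/2$, the outputs have the form $\mathbf u=\mathbf e(W)+X\mathbf v$, where
$$e_i(W)=\frac1{2\sqrt m}\sum_ra_r|\mathbf w_r^T\mathbf z_i| .$$
Define
$$R_M(W)=\min\big\{\|W-W_0\|_F\,M^{-1/(2d)},\ \|W\|_F\,M^{-3/(2d)}\big\}.$$

**Lemma 2.** *Fix any points $\mathbf z_i\in\mathbb S^d$, any signs $a_r$ and any $W_0$. For each $M=1,2,4,\dots$ there is a family $\mathcal V_M$ of at most $e^{CM}$ subspaces of $\mathbb R^n$, each of dimension at most $CM$, such that every $\mathbf e(W)$ lies within $C\sqrt{n/M}\,R_M(W)$ of one of them. Here $C$ depends only on $d$.*

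*Proof of Theorem 6.* Condition on the $\mathbf z_i$. Consider all subspaces $V=V_1+V_2$ with $V_1\in\mathcal V_M$ and $V_2\in\mathcal V_{2M}$, and let $P_V$ be the orthogonal projection. The vector $\mathbf y$ and each column of $X$ have independent, centered and bounded entries. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $V$, and take a union bound over $V$ and $M$. With probability at least $1-\delta/2$,
$$\|P_V\mathbf y\|+\|P_VX\|\le C\sqrt M\quad\text{for all such }V\text{ and }M.\tag{5}$$

Orthogonality to the linear functions gives $\mathbb E\|X^T\mathbf y\|^2=n$. So with probability at least $1-\delta/2$ we also have
$$\|X^T\mathbf y\|\le C\sqrt n,\qquad X^TX\succeq\frac{n}{2(d+1)}I,\qquad\frac n2\le\|\mathbf y\|^2\le2n .$$
We work on both events.

We claim that the projection of $\mathbf y$ onto $V+\operatorname{col}X$ has norm at most $C\sqrt M$. This is trivial if $M\ge cn$, where $c$ is a small constant. Otherwise, by (5), the matrix $X'=(I-P_V)X$ has least singular value of order $\sqrt n$, and $\|X'^T\mathbf y\|\le C(\sqrt n+M)$. The additional component of $\mathbf y$ thus has norm at most $C(1+M/\sqrt n)\le C\sqrt M$.

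Now fix any $W$, and let $\mathbf e_M$ be the approximations to $\mathbf e=\mathbf e(W)$ from Lemma 2. Write $\mathbf e-\mathbf e_M$ as the sum over $j\ge0$ of $\mathbf e_{2^{j+1}M}-\mathbf e_{2^jM}$. By (5) and the geometric decay of $R_{2^jM}$,
$$\mathbf y^T(\mathbf e-\mathbf e_M)\le C\sqrt n\sum_{j\ge0}R_{2^jM}\le C\sqrt n\,R_M .$$
By the claim, $\mathbf y^T(\mathbf e_M+X\mathbf v)\le C\sqrt M\|\mathbf u\|+C\sqrt n\,R_M$. Adding these bounds and maximizing over $\|\mathbf u\|$ gives
$$\mathcal G:=\|\mathbf y\|^2-\|\mathbf y-\mathbf u\|^2=2\mathbf y^T\mathbf u-\|\mathbf u\|^2\le C\big(M+\sqrt n\,R_M(W)\big).\tag{6}$$
This holds for all $W$ and, after rounding, for all real $M\ge1$.

If $\mathcal L\le\frac12$, then $\mathcal G\ge n/4$. Taking $M$ to be a small multiple of $n$ in (6) gives
$$\|W-W_0\|_F^2\ge n^{1+1/d}/C,\qquad\|W\|_F^2\ge n^{1+3/d}/C.\tag{7}$$
The first inequality and (4) prove (i).

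If the initial output is zero, (4) reads $\|W-W_0\|_F^2\le t\mathcal G/2$. Substituting into (6) gives $\mathcal G\le C(M+ntM^{-1/d})$. The choice $M=1+(nt)^{d/(d+1)}$ proves (ii).

The network is positively homogeneous in $W$. Along the flow this gives $\frac d{dt}\|W\|_F^2=2\mathbf u^T(\mathbf y-\mathbf u)\le\|\mathbf y\|^2$. A gradient step with $\eta\le1/n$ increases $\|W\|_F^2$ by at most
$$2\eta\,\mathbf u^T(\mathbf y-\mathbf u)+\eta^2n\|\mathbf y-\mathbf u\|^2\le\eta\|\mathbf y\|^2 .$$
In both cases $\|W(t)\|_F^2\le\|W_0\|_F^2+2nt$. The second inequality in (7) proves (iii). ∎

By (iii), a network can be as fast as the linear model only if $\|W_0\|_F^2$ is at least of order $n^{1+3/d}$. The bias-free networks in [4] have $\|W_0\|_F^2\approx8\times10^3$ on $\mathbb S^1$ and $5\times10^4$ on $\mathbb S^2$. The corresponding values of $n^{1+3/d}$ are about $10^{12}$ and $3\times10^7$. This suggests that the halted runs were in the slower regime. It does not prove it, since our constants are not explicit and those runs used a larger step size.

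## 6 Discussion

The frequency bias of a network applies to the functions it can represent. Outside that class, smoothness may be of no help. On random data, a bias-free network fits $\cos3\theta$ along the same curve as noise, and on a grid nothing is slower. The cause is a symmetry that turns a smooth target into conflicting labels at nearby points. The time to resolve these conflicts is set by the spacing of the data, and moving the hidden units does not improve its order.

Our results concern fixed dimension and a fixed second layer. For $d\ge2$ we know the two ends of $\Lambda_d$ but have no analogue of Theorem 3. We also have no upper bound matching Theorem 6(iii). Such a bound would require a convergence analysis far from the kernel regime.

## References

[1] S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.

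[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[3] K. Ball, A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.

[4] R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

[5] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[6] A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

[7] C. Bordenave. Eigenvalues of Euclidean random matrices. *Random Structures & Algorithms*, 2008.

[8] Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. arXiv:1912.01198.

[9] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.

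[10] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[11] H. Frisch, S. Lloyd. Electron levels in a one-dimensional random lattice. *Phys. Rev.*, 1960.

[12] K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[14] P. Ju, X. Lin, N. Shroff. On the generalization power of overfitted two-layer neural tangent kernel models. arXiv:2103.05243.

[15] K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.

[16] S. Kotani. On asymptotic behaviour of the spectra of a one-dimensional Hamiltonian with a certain random coefficient. *Publ. RIMS*, 1976.

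[17] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.

[18] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[19] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

[20] F. Narcowich, J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory*, 1991.

[21] B. Rubin. Inversion and characterization of the hemispherical transform. *J. Anal. Math.*, 1999.

[22] J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.

[23] M. Velikanov, D. Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507.

[24] S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Trans. Artif. Intell.*, 2020.

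# Appendix

## A The Eigenvalues of $A$

### A.1 Splitting the kernel

Let $\rho_{ij}=\ell^{-1}\arccos|\mathbf x_i^T\mathbf x_j|$ be the rescaled distance between two lines. Use normal coordinates around one line, rescaled by $1/\ell$. In these coordinates, $n$ times the law of another line has a density that is at most $1$ and tends to $1$.

We have $h(\tau)=\sum_{j\ge1}h_j\tau^{2j}$, with $h_j>0$ and $h_j\sim j^{-3/2}/(2\sqrt\pi)$. Fix $\alpha>0$ and split this series at $j=(\alpha\ell)^{-2}$. This gives $A=A^{\rm near}+A^{\rm far}$, where $A^{\rm near}$ contains the high powers. Both parts are positive semidefinite.

From $\cos^2\theta\le e^{-\theta^2}$ on $[0,\pi/2]$ and a Riemann sum, we obtain, uniformly as $n\to\infty$,
$$0\le A^{\rm near}_{ij}\le C\alpha\,e^{-\rho_{ij}^2/\alpha^2},\qquad A^{\rm near}_{ij}=\varphi_\alpha(\rho_{ij})+o(1),\tag{8}$$
where
$$\varphi_\alpha(\rho)=\frac1{2\sqrt\pi}\int_{\alpha^{-2}}^\infty x^{-3/2}e^{-x\rho^2}dx .$$
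The function $\varphi_\alpha$ is decreasing, and $\varphi_\alpha(0)=\alpha/\sqrt\pi$. Since $\int_0^\infty x^{-3/2}(1-e^{-x\rho^2})dx=2\sqrt\pi\rho$,
$$\rho-\rho^2/\alpha\le\varphi_\alpha(0)-\varphi_\alpha(\rho)\le\rho .\tag{9}$$
The low powers form a convex polynomial $h^{\rm far}$, and they satisfy
$$(h^{\rm far})'(1)\le\frac C{\alpha\ell},\qquad A^{\rm far}_{ii}-A^{\rm far}_{ij}\le\frac{C\rho_{ij}^2}{\alpha}.\tag{10}$$

### A.2 Existence of the limit

Let $\alpha$ be large. Expand $h^{\rm far}=\sum_kg_kP_k$ in Gegenbauer polynomials with $P_k(1)=1$. Then $g_k\ge0$ and $P_k'(1)\ge k^2/d$.

Put $L=\alpha^{-1/4}/\ell$. The terms with $k\le L$ contribute a matrix of rank at most $CL^d\le C\alpha^{-1/4}n$. By (10), the other terms contribute a positive semidefinite matrix of trace at most
$$\frac n\ell\cdot\frac d{L^2}\,(h^{\rm far})'(1)\le C\alpha^{-1/2}n .$$
So $A^{\rm far}$ has at most $C\alpha^{-1/4}n$ eigenvalues above $\alpha^{-1/4}$. By Weyl's inequalities, the eigenvalue distributions of $A$ and $A^{\rm near}$ are within Lévy distance $C\alpha^{-1/4}$. The same holds for their expectations.

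Next expand $n^{-1}\mathbb E\operatorname{tr}(A^{\rm near})^p$, and group the index sequences by their pattern of coincidences. There are at most $p^p$ patterns. Each gives an integral of a product of entries over a connected graph. By (8) and dominated convergence in the rescaled coordinates, each integral converges. Integrating along a spanning tree bounds its limit by $C_\alpha^p$.

The limiting moments are thus at most $(C_\alpha p)^p$, so they determine a distribution. Hence the expected eigenvalue distribution of $A^{\rm near}$ converges for each $\alpha$. That of $A$ is therefore Cauchy in the Lévy metric, and converges to a probability measure $\nu_d$ on $[0,\infty)$.

### A.3 Small eigenvalues

Fix a small $\varepsilon>0$. We let $n\to\infty$ and then $\lambda\to0$, with $\alpha=\lambda^{3/4}$. Call a count *negligible* if its expectation is $o(\lambda^d)n$.

Join $i$ and $j$ when $\rho_{ij}\le\lambda^{2/3}$. The expected number of points in components of size at least three is $O(\lambda^{4d/3})n$. We delete these points. By interlacing, this changes eigenvalue counts negligibly. For $\rho\le3\lambda$, the expected number of remaining pairs with $\rho_{ij}\le\rho$ is
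$$\big(\tfrac12v_d\rho^d+o(\lambda^d)\big)n.\tag{11}$$

On the remaining points write $A^{\rm near}=D+E$, where $D$ is block diagonal over the singletons and pairs. By (8), $n^{-1}\mathbb E\|E\|_F^2$ is smaller than any power of $\lambda$. So $E$ has negligibly many eigenvalues of modulus above $\varepsilon\lambda$.

The diagonal entries of $D$ are of order $\alpha\gg\lambda$, and its other entries are nonnegative. Its eigenvalues below $2\lambda$ therefore come only from the vectors $(1,-1)/\sqrt2$ on pairs. By (8), they equal $\varphi_\alpha(0)-\varphi_\alpha(\rho_{ij})+o(1)$.

*Upper bound.* We have $A\succeq D+E$. By (9), the number of eigenvalues of $A$ in $[0,\lambda]$ is at most the number of pairs with $\rho_{ij}\le(1+2\varepsilon)\lambda$, up to a negligible count.

*Lower bound.* Let $U$ be the span of the vectors $(1,-1)/\sqrt2$ on the pairs with $\rho_{ij}\le(1-3\varepsilon)\lambda$. On $U$ we have $D\preceq(1-2\varepsilon)\lambda I$. By (10), the compression of $A^{\rm far}$ to $U$ has trace at most $C\lambda^{5/4}\dim U$. It is positive semidefinite, so it has negligibly many eigenvalues above $\varepsilon\lambda$. Hence the quadratic form of $A$ is at most $\lambda$ on the unit vectors of a subspace of $U$ of negligible codimension.

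Combining both bounds with (11) and letting $\varepsilon\to0$ gives $\nu_d([0,\lambda])\sim v_d\lambda^d/2$. In particular, $\nu_d$ has no atom at zero.

### A.4 Large eigenvalues

We now let $n\to\infty$ and then $\lambda\to\infty$. Let the columns of $\Psi_k$ sample an orthonormal basis of the harmonics of frequency $k$. By (1) and (2),
$$A=\sum_{k\text{ even}}\tilde\mu_k\frac{\Psi_k\Psi_k^T}{n},\qquad\tilde\mu_k=\frac{2\pi n}{\ell}\mu_k\sim c_d(k\ell)^{-d-1}.$$
Define $k_0$ by $c_d(k_0\ell)^{-d-1}=\lambda$, and fix a large $B$. The terms with $k>Bk_0$ have trace at most $C\lambda k_0^d/B$. Their sum therefore has at most $Ck_0^d/(B\varepsilon)$ eigenvalues above $\varepsilon\lambda$.

Collect the other harmonics in a matrix $\Psi$ with $N\le C(Bk_0)^d$ columns, and their coefficients $\tilde\mu_k$ in a diagonal matrix $T$. The nonzero eigenvalues of this part of $A$ are those of $T^{1/2}(\Psi^T\Psi/n)T^{1/2}$. By the addition theorem, each row of $\Psi$ has squared norm $N$, so
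$$\mathbb E\|\Psi^T\Psi/n-I\|_F^2\le N^2/n=o(k_0^d).$$
After a perturbation of expected rank $o(k_0^d)$, the matrix $T^{1/2}(\Psi^T\Psi/n)T^{1/2}$ thus lies between $(1-\varepsilon)T$ and $(1+\varepsilon)T$.

The number of even harmonics of frequency at most $k_0$ is asymptotic to $k_0^d/d!$. Letting $B\to\infty$ and then $\varepsilon\to0$ gives
$$\nu_d((\lambda,\infty))\sim\frac{k_0^d}{d!\,n}=\frac{v_d}{(2\pi)^d}\Big(\frac{c_d}\lambda\Big)^{\frac d{d+1}} .$$
This completes the proof of Lemma 1. ∎

## B The Training Curve on the Circle

**Reduction to a Poisson process.** Let $0<\xi_1<\xi_2<\dots$ be the points of a Poisson process of rate one. The sorted angles of the data modulo $\pi$ have the law of $\theta_i=\pi\xi_i/\xi_{n+1}$. For $|\theta|\le\pi$ we have $h(\cos\theta)=(\frac\pi2-|\theta|)\cos\theta$. Therefore
$$h(\cos(\theta-\theta'))=2\min(\theta,\theta')+q(\theta,\theta'),$$
where $q$ is symmetric and has bounded second derivatives on $[0,\pi]^2$.

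Interpolate $q$ bilinearly on a grid with $\lceil n^{0.9}\rceil$ nodes per side. This writes its contribution to $A$ as a matrix of rank $o(n)$ plus a matrix with entries $O(n^{-0.8})$. The latter has squared Frobenius norm $o(n)$. Neither affects the limiting eigenvalue distribution. Since $\xi_{n+1}/n\to1$, we may replace $A$ by the matrix
$$Q_{ij}=2\min(\xi_i,\xi_j).$$

**A determinant.** Put $g=2/\zeta$, and let
$$\psi(x)=x+g\sum_{\xi_i<x}(x-\xi_i)\psi(\xi_i).$$
This function is piecewise linear, and its slope jumps by $g\psi(\xi_i)$ at $\xi_i$. We have
$$\det(I+Q/\zeta)=\psi'(\xi_n+).$$
Indeed, on both sides the coefficient of $g^p$ is the sum of $\xi_{i_1}(\xi_{i_2}-\xi_{i_1})\cdots(\xi_{i_p}-\xi_{i_{p-1}})$ over $i_1<\dots<i_p\le n$.

**Its growth rate.** The ratio $\psi'/\psi$ obeys $Z'=-Z^2$ between the points and jumps by $g$ at each point. Extend the Poisson process to $\mathbb R$, and start this equation from $+\infty$ at position $-T$. As $T\to\infty$, the solutions decrease to a stationary ergodic solution $Z$. It satisfies
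$$0<Z(x)\le1+g\,\#\{i:x-1<\xi_i\le x\},$$
so all its moments are finite.

The function $\psi_*(x)=\exp\int_0^xZ$ satisfies the same linear equation as $\psi$. Both functions and their slopes are positive at $x=1$, and the transfer matrices have nonnegative entries. Hence $\psi/\psi_*$ stays bounded above and below. The ergodic theorem gives $x^{-1}\log\psi(x)\to\mathbb EZ$. Convexity gives $\psi(x)/x\le\psi'(x+)\le\psi(x+1)$, and so, almost surely,
$$n^{-1}\log\det(I+Q/\zeta)\to\mathbb EZ .$$

Write $Q=2JDJ^T$, where $J$ is the lower triangular matrix of ones and $D$ is the diagonal matrix of gaps. The $j$th singular value of $J$ is $O(n/j)$, and the $j$th largest gap is at most $\xi_n/j$. So the $j$th largest eigenvalue of $Q$ is $O((n/j)^3)$ almost surely. This makes $\log(1+\lambda/\zeta)$ uniformly integrable under the eigenvalue distributions. These integrals, for all $\zeta>0$, determine the limit measure, which must be $\nu_1$. Thus
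$$\int\log(1+\lambda/\zeta)\,\nu_1(d\lambda)=\mathbb EZ.\tag{12}$$

**The differential equation.** Let $\phi(p)=\mathbb Ee^{-pZ/g}$. By stationarity, the expected changes of $e^{-pZ/g}$ due to drift and due to jumps cancel:
$$gp\,\phi''(p)+(e^{-p}-1)\phi(p)=0 .$$
This is the equation of Theorem 3, and $\mathbb EZ=-g\phi'(0)$. The bounded solution is unique, because a nonzero solution vanishing at $0$ has convex absolute value and is unbounded. By Frullani's integral, the left side of (12) equals $\int_0^\infty e^{-\zeta s}(1-\Lambda_1(s))s^{-1}ds$. This proves Theorem 3. ∎

## C Approximating the Network by Few Subspaces

**Atoms.** For unit vectors $\mathbf w$ and $\mathbf v$, define $\mathbf g(\mathbf w,\mathbf v)\in\mathbb R^n$ by
$$g_i(\mathbf w,\mathbf v)=\operatorname{sgn}(\mathbf w^T\mathbf z_i)\,\mathbf v^T\mathbf z_i,\qquad\operatorname{sgn}0=1 .$$
We use two representations, indexed by $q\in\{1,3\}$.

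For $q=1$, integrate the derivative of $|\mathbf w^T\mathbf z_i|$ along the segment from each initial weight to its current value. This writes $\mathbf e(W)-\mathbf e(W_0)$ as an integral of atoms. By Cauchy–Schwarz, the signed measure has total variation at most $R=\|W-W_0\|_F$.

For $q=3$, the vector $\mathbf e(W)$ is itself a combination of the atoms $\mathbf g(\mathbf w,\mathbf w)$, with total variation at most $R=\|W\|_F$.

**Nets.** Hemispheres cut out $O(N^d)$ subsets of any $N$ points of $\mathbb S^d$. Haussler's packing lemma ([13]; [18, Lemma 5.14]) then gives the following. For every probability measure on $\mathbb S^d$ and every $0<\delta\le1$, there are at most $C\delta^{-d}$ hemispheres such that each hemisphere differs from one of them on a set of measure at most $\delta$. The version for general measures follows from the finite version by sampling. For $d=1$ the statement is elementary.

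Apply this to the average of the uniform measure and the empirical measure of the $\mathbf z_i$. Let $M=2^J$ and $\delta_j=4^{-j}M^{-1/d}$ for $0\le j\le J$. We obtain sets $\mathcal N_j$ of at most $CM4^{jd}$ directions. Each $\mathbf w$ has a neighbor $\pi_j\mathbf w\in\mathcal N_j$ with $\|\mathbf w-\pi_j\mathbf w\|\le2\pi\delta_j$, and their signs differ on at most $2n\delta_j$ data points. At those points $|\mathbf w^T\mathbf z_i|\le2\pi\delta_j$. In both representations, therefore,
$$\|\mathbf g(\mathbf w,\mathbf v)-\mathbf g(\pi_j\mathbf w,\mathbf v)\|\le C\sqrt n\,\delta_j^{q/2}\le CB2^{-j},\qquad B=\sqrt n\,M^{-q/(2d)}.\tag{13}$$

**Sampling.** Write each atom as $\mathbf g(\pi_0\mathbf w,\mathbf v)$, plus the increments $\mathbf g(\pi_{j+1}\mathbf w,\mathbf v)-\mathbf g(\pi_j\mathbf w,\mathbf v)$ for $j<J$, plus a remainder. We keep the integral of the first term exactly. By (13), the integral of the remainder has norm at most $CRB/M$.

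At level $j$, draw $M2^{-j}$ independent samples from the normalized absolute value of the measure, and form the corresponding signed average of increments. This is Maurey's method. By (13), its root mean square error is at most
$$\frac{CRB2^{-j}}{\sqrt{M2^{-j}}},$$
so some choice of samples attains this bound. Summing over $j$ gives total error at most $CRB/\sqrt M$, as Lemma 2 requires.

**Counting.** The approximation lies in the span of $\mathbf e(W_0)$ and the vectors $\mathbf g(\mathbf w,\mathbf v)$, with $\mathbf v$ arbitrary. Here $\mathbf w$ ranges over $\mathcal N_0$ and, for each $j<J$, over at most $2M2^{-j}$ points of $\mathcal N_j\cup\mathcal N_{j+1}$. Each $\mathbf w$ contributes at most $d+1$ dimensions, so the span has dimension at most $CM$.

There are at most $\exp(CM2^{-j}(j+1))$ choices at level $j$, and hence at most $e^{CM}$ subspaces in all. This proves Lemma 2. ∎
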